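# On the Exactness and Resolution of Discrete HiPPO Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** HiPPO-LegS, the memory from which structured state space models were derived, compresses a signal into $N$ Legendre coefficients. Its optimality is a theorem about a differential equation, whereas networks run a recurrence on $n$ samples. Existing results connect the two only when $N$ is fixed. In this work, we determine what happens when $N$ and $n$ both grow. We solve all generalized bilinear recurrences in closed form and find that each stores exactly the least-squares polynomial fit of its samples, in distorted coordinates. We then obtain matching upper and lower bounds on the reconstruction error for Lipschitz signals. The error is of order $1/N+n^{-1/2}$ for backward Euler and $1/N+n^{-2/3}$ for the bilinear rule, and it grows exponentially in $N^2/n$ for forward Euler. The first two rates also hold for the time-invariant system that initializes S4. Finally, a diagonal normalization turns forward Euler into an orthogonal recurrence that computes the optimal coefficients exactly, in $O(N)$ operations per sample.

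## 1 Introduction

Recurrent models must summarize a growing history in a state of fixed size. Legendre memory units (Voelker et al., 2019) and the HiPPO framework (Gu et al., 2020) do so by tracking a polynomial approximation of the past. The scaled Legendre variant, HiPPO-LegS, supplies the state matrix of S4 and is the origin of its diagonal simplifications (Gu et al., 2022a,b).

The guarantees behind this design are stated in continuous time. The LegS differential equation computes the best polynomial approximation of the history, so its error vanishes as the state size $N$ grows. An implementation must discretize the equation, and the choice of rule matters: Gu et al. (2020) found the bilinear rule more accurate than either Euler rule.

Park et al. (2024) proved that all these rules converge as the number of samples $n$ tends to infinity, at rate $O(1/n)$ for inputs of bounded variation. Their constants depend on $N$. The continuous guarantee therefore needs $N$ to grow, while the discrete one needs it to stay fixed. *Does the recurrence inherit the guarantee of the differential equation, and up to which state size?* To our knowledge, this has remained open for each of the three standard rules.

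**Contributions.** We answer the question for all three.

1. **Closed forms.** Every generalized bilinear rule stores an invertible triangular transform of the discrete least-squares coefficients. For the Euler rules this transform is an explicit diagonal matrix (Theorem 1).
2. **Sharp rates.** The rate of the differential equation is retained exactly up to $N\asymp\sqrt n$ by the Euler rules, and up to $N\asymp n^{2/3}$ by the bilinear rule (Theorems 2 and 4). Theorem 3 treats the S4 initialization.
3. **Normalization.** Every rule in the family becomes ill-conditioned for large $N$ (Proposition 1). Rescaling the coordinates of forward Euler removes both the instability and the distortion (Theorem 5).

**Organization.** Section 2 recalls HiPPO-LegS. Section 3 states the results, Section 4 discusses earlier work, and Section 5 gives two worked examples. All proofs are in the appendices.

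## 2 Background and preliminaries

**Legendre memory.** Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials in $L^2(0,1)$, with $L_j(1)=\sqrt{2j+1}$. Let $P_N$ be the orthogonal projection onto polynomials of degree less than $N$. We identify $c\in\mathbb R^N$ with $\sum_{j<N}c_jL_j$. The LegS matrices are

$$
A_{ij}=\begin{cases}\sqrt{(2i+1)(2j+1)}&i>j,\\ i+1&i=j,\\ 0&i<j,\end{cases}\qquad B_i=\sqrt{2i+1},\qquad 0\le i,j<N .
$$

Integration by parts gives $A_{ij}=\langle (rL_i)',L_j\rangle$. Hence, for every polynomial $q$ of degree less than $N$,

$$
\langle Ac,q\rangle=\langle c,(rq)'\rangle,\qquad \langle B,q\rangle=q(1). \tag{1}
$$

The rescaled history $H(t)(r)=f(tr)$ of a signal $f$ solves the transport equation $\partial_tH=t^{-1}r\,\partial_rH$, with inflow value $H(t)(1)=f(t)$. By (1), its projection $c(t)=P_NH(t)$ solves

$$
c'(t)=\tfrac1t\big(-Ac(t)+Bf(t)\big). \tag{2}
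$$

In particular, $c(1)=P_Nf$.

**Discrete recurrences.** Given samples $f_k=f(k/n)$ and a parameter $\theta\in[0,1]$, the generalized bilinear rule is

$$
\boxed{\;c_k-c_{k-1}=\delta_k\Big(-A\big(\theta c_k+(1-\theta)c_{k-1}\big)+Bf_k\Big),\qquad \delta_k=\frac1k.\;} \tag{3}
$$

The values $\theta=0,\frac12,1$ give forward Euler, the bilinear rule and backward Euler.

**Comments on Equation (3).** Since $A$ is lower triangular, the coordinate $c_{k,j}$ is the same for all $N>j$. Since $Ae_0=B$, a constant input is reproduced exactly from the initial state $c_0=f(0)e_0$. We therefore subtract $f(0)$, and take $c_0=0$ unless stated otherwise.

## 3 Theoretical analysis of the discrete recurrences

Section 3.1 defines the error. Section 3.2 solves (3), Section 3.3 gives the rates of the stable rules, and Section 3.4 treats instability and its remedy.

### 3.1 Setting

**Reconstruction error.** Let $\mathcal F$ be the set of $1$-Lipschitz functions on $[0,1]$ with $f(0)=0$. We study

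$$
E_\theta(N,n)=\sup_{f\in\mathcal F}\|f-c_n\|_{L^2(0,1)} .
$$

The differential equation has error at most $1/(2N)$, and no $N$-dimensional space of reconstructions achieves less than $1/(28N)$ (Lemma 1). The benchmark is thus $1/N$. Throughout, $\asymp$ hides positive constants that depend only on $\theta$.

**Optimal memory of the samples.** Set $\langle f,h\rangle_n=\frac1n\sum_{k=1}^nf_kh_k$. Let $G_0,\dots,G_{n-1}$ be the orthonormal polynomials in $k$ for this inner product, with positive leading coefficients. These are the Gram polynomials. The least-squares fit of degree less than $N$ is $\sum_{j<N}a_jG_j$, where

$$
a_j=a_j(f_1,\dots,f_n)=\langle f,G_j\rangle_n .
$$

For $j<n$, we also define

$$
\kappa_j(n)=\prod_{i=1}^j\sqrt{\frac{n+i}{n-i}}\ \ge\ \exp\Big(\frac{j(j+1)}{2n}\Big). \tag{4}
$$

The inequality follows from $\operatorname{artanh}x\ge x$. For $j\le n/2$, we have $\log\kappa_j(n)=\frac{j(j+1)}{2n}\big(1+O(j^2/n^2)\big)$.

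### 3.2 Closed form of the state

**Theorem 1.**

1. *For $\theta\in[0,1]$ and $N\le n$, we have $c_n=T(a_0,\dots,a_{N-1})^\top$. The matrix $T$ is lower triangular, does not depend on the input, and has diagonal*
$$
T_{jj}=\frac{n\prod_{i=1}^j\sqrt{n^2-i^2}}{\prod_{l=0}^j\big(n+\theta(j+1)-l\big)}>0. \tag{5}
$$
2. *For forward Euler, $T$ is diagonal:*
$$
\boxed{\;c_{n,j}=\kappa_j(n)\,a_j(f_1,\dots,f_n).\;}
$$
3. *For backward Euler with $c_0=f_0e_0$ and any $N$, the state is the projection by $P_N$ of the Bernstein polynomial $\sum_{k=0}^nf_k\binom nkr^k(1-r)^{n-k}$. For $j<\min(N,n+1)$,*
$$
\boxed{\;c_{n,j}=a_j(f_0,\dots,f_n)/\kappa_j(n+1).\;}
$$

The proof is in Appendix B.1. Monomials are eigenfunctions of $q\mapsto(rq)'$, so each moment of the state obeys a scalar recurrence. This recurrence has a polynomial integrating factor.

In exact arithmetic, every rule therefore retains the whole least-squares fit. The rules differ in the coordinates in which they store it. Forward Euler amplifies coefficient $j$ by about $e^{j^2/2n}$, and backward Euler attenuates it by about the same factor.

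### 3.3 Rates of convergence

Set $\gamma=\frac23$ if $\theta=\frac12$, and $\gamma=\frac12$ otherwise.

**Theorem 2.** *Let $\theta\in[\frac12,1]$. For all $N,n\ge1$,*

$$
\boxed{\;E_\theta(N,n)\asymp\frac1N+\frac1{n^{\gamma}}.\;}
$$

*The distance to the solution of (2) satisfies $\sup_N\sup_{f\in\mathcal F}\|c_n-P_Nf\|\asymp n^{-\gamma}$.*

The proof is in Appendices B.2–B.4. We lift (3) to a time discretization of the transport equation, which eliminates $N$. An energy estimate then compares the lifted state with the solution along characteristics.

The lower bound exhibits the mechanism. For $\theta>\frac12$, oscillations at frequency of order $\sqrt n$ are damped. For $\theta=\frac12$, suitable oscillations at frequency of order $n^{2/3}$ keep their amplitude but are stored with the *opposite sign*. In particular, the fixed-dimension rate $O(1/n)$ does not hold uniformly in $N$.

**The time-invariant system.** S4 is initialized with $c'=-Ac+Bu$. For an input $u$ that vanishes on $(-\infty,0]$, its state is the projection of $r\mapsto u(t+\log r)$ (Gu et al., 2023). Over one characteristic time of this memory, the same law holds.

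**Theorem 3.** *Let $\theta\in[\frac12,1]$. Run (3) with $\delta_k=1/n$ and $f_k=u(k/n)$, where $u\in\mathcal F$ is extended by zero to negative times. Then, for all $N,n\ge1$,*

$$
\sup_{u\in\mathcal F}\big\|u(1+\log(\cdot))-c_n\big\|_{L^2(0,1)}\asymp\frac1N+\frac1{n^{\gamma}} .
$$

The proof is in Appendix B.5. With the bilinear rule and step $\Delta=1/n$, reconstruction stops improving at $N\asymp\Delta^{-2/3}$.

### 3.4 Instability and normalization

For forward Euler, increasing the state size is eventually harmful.

**Theorem 4.** *For $1\le N\le n/2$,*

$$
\boxed{\;E_0(N,n)\asymp\frac{\kappa_{N-1}(n)}{N}.\;}
$$

The proof is in Appendix B.6. The next statement covers the remaining rules. It also shows that the thresholds $n^\gamma$ appear in a quantity that does not refer to any readout.

**Proposition 1.**

1. *Let $\theta<\frac12$. For all large $n$, we have $E_\theta(N,n)\ge n$ whenever $N>\big\lceil\sqrt{6n\log n/(1-2\theta)}\,\big\rceil$.*
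2. *Let $\theta\in[0,1]$. If $N\le n$ and $N/n^\gamma\to\infty$, the condition number of $T$ tends to infinity.*

The proof is in Appendix B.7. Together with Lemma 1 and Theorem 2, part 1 singles out the bilinear rule. Its error, optimized over $N$, is of order $n^{-2/3}$. For every fixed $\theta\ne\frac12$, the optimized error is at least of order $(n\log n)^{-1/2}$.

Theorem 1 also provides a remedy, which is to divide coordinate $j$ of forward Euler by $\kappa_j$. This can be done without forming any large number. Start from $x=0\in\mathbb R^N$. On reading $f_k$, set $e=f_k$, and for $j=0,\dots,\min(N,k)-1$ apply

$$
\boxed{\;\begin{pmatrix}x_j\\ e\end{pmatrix}\leftarrow\frac1{\sqrt{k+j}}\begin{pmatrix}\sqrt{k-j-1}&\sqrt{2j+1}\\ -\sqrt{2j+1}&\sqrt{k-j-1}\end{pmatrix}\begin{pmatrix}x_j\\ e\end{pmatrix}.\;} \tag{6}
$$

**Theorem 5.** *After $n$ samples, $x_j/\sqrt n=a_j(f_1,\dots,f_n)$ for all $j<\min(N,n)$. For every $N\le n$, the following hold.*

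- *For $f\in\mathcal F$, the step function equal to $\sum_{j<N}a_jG_j(k)$ on $(\frac{k-1}n,\frac kn]$ is within $\frac1{2N}+\frac1n$ of $f$ in $L^2$.*
- *All $N$ singular values of $(f_1,\dots,f_n)\mapsto x$ equal one.*
- *Adding a perturbation $\xi_k$ to the state at each step $k$ changes the final state by at most $\sum_k\|\xi_k\|$.*

The proof is in Appendix B.8. The normalized recurrence attains the benchmark $1/N$ all the way to $N=n$.

## 4 Related work

**HiPPO and state space models.** Gu et al. (2020) proved approximation bounds for (2). The closest work is Park et al. (2024). For fixed $N$, they prove convergence for Riemann integrable inputs, the rate $O(1/n)$ under bounded variation, and $O(1/n^2)$ for a trapezoidal rule on smoother inputs. Their proof writes the state as a quadrature with polynomial weights, and the triangular structure in Theorem 1 rests on the same observation. We identify these weights for the Euler rules and obtain two-sided bounds in the joint regime. Gu et al. (2022b) and Yu et al. (2024) study a different large-$N$ question, the replacement of $A$ by a diagonal matrix.

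**Orthogonal polynomials.** The relations between Legendre, Bernstein and Gram polynomials used in Theorem 1 are classical in approximation theory (Derriennic, 1981; Lutterkort et al., 1999), and we include short proofs. Recursive polynomial least squares is also classical (Morrison, 1969), as is updating it by rotations (Elhay et al., 1991). Theorem 5 shows that such an update is the HiPPO Euler step in rescaled coordinates.

**Transport equations.** The exponent $p/(p+1)$ for a scheme of order $p$ on rough data goes back to the theory of difference methods and rational approximations of semigroups (Brenner et al., 1975; Brenner and Thomée, 1979). We take the use of smoothing and wave packets from that literature. Here the coefficient is singular at $t=0$, the signal enters through a boundary, and the lower bound must survive every projection $P_N$.

Nath et al. (2026) analyze the operator $q\mapsto(rq)'$ as it arises in flow map training. They solve its flow by characteristics, derive an energy identity with a boundary term, and diagonalize explicit steps on monomials. We use these three devices in adjoint form. In matrix terms, the energy identity is the relation $A+A^\top=I+BB^\top$ that underlies S4 (Gu et al., 2022a).

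## 5 Worked examples

**Three samples.** For $N=n=3$, three forward Euler steps give

$$
c_3=\tfrac13\Big(f_1+f_2+f_3,\ \ \sqrt3\,(f_3-f_1),\ \ \sqrt5\,(f_1-2f_2+f_3)\Big).
$$

The three linear forms are orthogonal. Dividing them by $(\kappa_0,\kappa_1,\kappa_2)=(1,\sqrt2,\sqrt{10})$ gives the Gram coefficients.

**Size of the distortion.** For $N=256$ and $n=10^6$, the largest amplification is $\kappa_{255}\approx1.033$. For a memory of size $N=512$ reading the $n=784$ pixels of an MNIST image, (4) gives $\kappa_{511}>10^{72}$. In both cases (6) has condition number one.

## 6 Conclusion

We have determined how far the continuous-time guarantee of HiPPO-LegS extends to the recurrences used to implement it. It holds up to $N\asymp\sqrt n$ for the Euler rules and up to $N\asymp n^{2/3}$ for the bilinear rule, and fails beyond. After a diagonal normalization, forward Euler computes the optimal polynomial memory of its samples for every $N\le n$.

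**Limitations and future directions.** We treat equally spaced samples, Lipschitz signals and untrained matrices. The lower bounds on $E_\theta$ concern the Legendre readout. By Theorem 1, a readout that depends on $n$ can undo the distortion in exact arithmetic, although Proposition 1 shows that the matrix to be inverted is ill-conditioned. For $0<\theta<\frac12$, we prove divergence at large $N$ but no matching upper bound. Theorem 3 covers one characteristic time, and longer horizons remain to be studied.

## A Additional reminders

**Three-term recurrence.** The Gram polynomials satisfy (Gautschi, 2004, §1.5)

$$
\Big(k-\frac{n+1}2\Big)G_j=\sqrt{\alpha_{j+1}}\,G_{j+1}+\sqrt{\alpha_j}\,G_{j-1},\qquad \alpha_i=\frac{i^2(n^2-i^2)}{4(4i^2-1)}. \tag{7}
$$

The $L_j$ satisfy the same recurrence with $r-\frac12$ on the left and the factor $n^2-i^2$ removed. Hence the leading coefficients obey

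$$
\operatorname{lead}(L_j)=\operatorname{lead}(G_j)\prod_{i=1}^j\sqrt{n^2-i^2}. \tag{8}
$$

**Legendre operators.** The operator $\mathcal Lq=-(r(1-r)q')'$ satisfies

$$
\mathcal Lr^j=j(j+1)r^j-j^2r^{j-1},\qquad \mathcal LL_j=j(j+1)L_j .
$$

For $h$ on $\{1,\dots,n\}$, define the flux $\Phi(k)=k(n-k)(h(k+1)-h(k))$, with $\Phi(0)=\Phi(n)=0$. Set $\mathcal Dh(k)=\Phi(k-1)-\Phi(k)$. Summation by parts shows that $\mathcal D$ is symmetric, with

$$
\langle\mathcal Dh,h\rangle_n=\frac1n\sum_{k=1}^{n-1}k(n-k)\big(h(k+1)-h(k)\big)^2. \tag{9}
$$

Write $k^{\underline j}$ and $k^{\overline j}$ for falling and rising factorials. The flux of $(k-1)^{\underline j}$ is $j\big((n-j)k^{\underline j}-k^{\underline{j+1}}\big)$. The flux of $k^{\overline j}$ is $j\big((n+j)k^{\overline j}-k^{\overline{j+1}}\big)$. Taking differences, we obtain, for $j<n$,

$$
\mathcal D\varphi_j=j(j+1)\varphi_j-j^2\varphi_{j-1}\quad\text{for both}\quad \varphi_j=\frac{(k-1)^{\underline j}}{(n-1)^{\underline j}}\quad\text{and}\quad\varphi_j=\frac{k^{\overline j}}{(n+1)^{\overline j}}. \tag{10}
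$$

So $\mathcal D$ does not increase degrees and has the simple eigenvalues $j(j+1)$. Being symmetric, it satisfies $\mathcal DG_j=j(j+1)G_j$.

**Lemma 1.** *If $f$ is $1$-Lipschitz, then*

$$
\sum_jj(j+1)\langle f,L_j\rangle^2\le\tfrac14,\qquad \sum_{j<n}j(j+1)a_j^2\le\tfrac14. \tag{11}
$$

*In particular, $\|f-P_Nf\|\le1/(2N)$. Conversely, for every $N$-dimensional subspace of $L^2(0,1)$, some $f\in\mathcal F$ supported in $[\frac12,1]$ is at distance at least $1/(28N)$ from it.*

*Proof.* The functions $L_j'/\sqrt{j(j+1)}$, $j\ge1$, are orthonormal for the weight $r(1-r)$. Integration by parts and Bessel's inequality bound the first sum by $\int r(1-r)f'^2\le\frac14$. The second sum equals $\langle\mathcal Df,f\rangle_n$, which is at most $\frac14$ by (9).

For the converse, split $[\frac12,1]$ into $2N$ equal intervals. On each, place a hat function $\psi_i$ with slopes $\pm1$, so that $\|\psi_i\|^2=(4N)^{-3}/12$. Let $P$ project onto the subspace. The $\psi_i$ are orthogonal, so $\sum_i\|P\psi_i\|^2\le N\|\psi_1\|^2$. For $f=\sum_i\pm\psi_i$ with independent uniform signs, this gives

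$$
\mathbb E\|f-Pf\|^2\ge N\|\psi_1\|^2=\frac1{768N^2}.\qquad\blacksquare
$$

## B Main proofs

Below, $C$ and $c$ are positive constants that depend at most on $\theta$ and may change from line to line.

### B.1 Proof of Theorem 1

For $1\le m\le N$, let $\mu_k(m)=\langle c_k,r^{m-1}\rangle$. By (1) and (3),

$$
(1+\theta m\delta_k)\,\mu_k(m)=\big(1-(1-\theta)m\delta_k\big)\,\mu_{k-1}(m)+\delta_kf_k. \tag{12}
$$

Define

$$
\pi_m(k)=\prod_{l=0}^{m-1}(k+\theta m-l),\qquad w_m(k)=\prod_{l=1}^{m-1}(k+\theta m-l).
$$

Then $\pi_m(k)=(k+\theta m)w_m(k)$ and $\pi_m(k-1)=(k-(1-\theta)m)w_m(k)$. Multiplying (12) by $kw_m(k)$ and summing over $k$ yields

$$
\pi_m(n)\mu_n(m)=\pi_m(0)\mu_0(m)+\sum_{k=1}^nw_m(k)f_k. \tag{13}
$$

*Part 1.* Here $\mu_0=0$, and $\pi_m(n)>0$ because $m\le n$. Let $V$ be the linear map sending $r^j$ to $nw_{j+1}(k)/\pi_{j+1}(n)$. By (13), $c_{n,j}=\langle f,VL_j\rangle_n$.

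The polynomial $VL_j$ has degree $j$ and leading coefficient $n\operatorname{lead}(L_j)/\pi_{j+1}(n)$. Thus $VL_j=\sum_{i\le j}T_{ji}G_i$, and (8) gives (5).

*Part 2.* For $\theta=0$, the functions $Vr^j$ form the first family in (10). Hence $\mathcal DV=V\mathcal L$, and $VL_j$ is a multiple of $G_j$. By (5), the multiple is $\kappa_j(n)$.

*Part 3.* For $\theta=1$, we have $\pi_m(n)>0$ for every $m$, and $\pi_m(0)\mu_0(m)=(m-1)!\,f_0=w_m(0)f_0$. So $\mu_n(m)=\sum_{k=0}^nf_kw_m(k)/\pi_m(n)$. The Beta integral gives

$$
\frac{w_m(k)}{\pi_m(n)}=\frac{(k+m-1)!\,n!}{k!\,(n+m)!}=\int_0^1\binom nkr^k(1-r)^{n-k}\,r^{m-1}\,dr,
$$

which proves the Bernstein representation.

Now relabel the samples by $k'=k+1\in\{1,\dots,n'\}$, where $n'=n+1$. Then $\mu_n(j+1)=\langle f,\varphi_j\rangle_{n'}$, with $\varphi_j$ the second family in (10) for $n'$ points. As in part 2, $c_{n,j}$ is a multiple of $a_j(f_0,\dots,f_n)$. By (8), the multiple is

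$$
\prod_{i=1}^j\frac{\sqrt{n'^2-i^2}}{n'+i}=\frac1{\kappa_j(n')}.\qquad\blacksquare
$$

### B.2 The lifted recurrence

In Appendices B.2–B.5, we take $\theta\in[\frac12,1]$ and allow complex inputs. Set $p=2$ if $\theta=\frac12$ and $p=1$ otherwise, and let $\beta=1/(p+1)$. Then $\gamma=p\beta=1-\beta$.

We use the Mellin transform $\hat v(z)=\int_0^1v(r)r^{z-1}dr$. Plancherel's theorem gives $\|v\|^2=\frac1{2\pi}\int_{\mathbb R}|\hat v(\frac12+i\nu)|^2d\nu$.

Let $\mathcal W$ be the set of $v\in L^2(0,1)$ that are locally absolutely continuous on $(0,1]$ and have $rv'\in L^2$. For such $v$, the derivative of $r|v|^2$ is integrable. Thus $r|v|^2$ has a limit at $0$, and the limit is zero because $v\in L^2$. Integration by parts gives

$$
2\operatorname{Re}\langle rv',v\rangle=|v(1)|^2-\|v\|^2,\qquad \widehat{rv'}(z)=v(1)-z\hat v(z). \tag{14}
$$

The second identity holds for $\operatorname{Re}z>\frac12$, and almost everywhere on $\operatorname{Re}z=\frac12$.

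Starting from $g_0=0$, define $g_k\in L^2$ by

$$
g_k-g_{k-1}=\delta_k\,r\bar g_k',\qquad \bar g_k=\theta g_k+(1-\theta)g_{k-1}\in\mathcal W,\qquad \bar g_k(1)=f_k. \tag{15}
$$

With $\lambda=1/(\theta\delta_k)$, this is the equation $\bar g_k-\lambda^{-1}r\bar g_k'=g_{k-1}$. Its unique solution is

$$
\bar g_k(r)=f_kr^\lambda+\lambda\int_r^1s^{\lambda-1}g_{k-1}(r/s)\,ds .
$$

It lies in $L^2$ by Minkowski's inequality, and then in $\mathcal W$ by the equation. By (14),

$$
(1+\theta z\delta_k)\,\hat g_k(z)=\big(1-(1-\theta)z\delta_k\big)\,\hat g_{k-1}(z)+\delta_kf_k. \tag{16}
$$

At $z=1,\dots,N$, this is (12). Therefore

$$
c_k=P_Ng_k\quad\text{for every }N. \tag{17}
$$

**Lemma 2.** *Let $H_0=0$ and $H_1,\dots,H_K\in\mathcal W$. Put $\bar H_k=\theta H_k+(1-\theta)H_{k-1}$, and define the defects*

$$
d_k=\delta_k\,r\bar H_k'-(H_k-H_{k-1}),\qquad b_k=f_k-\bar H_k(1).
$$

*Then*

$$
\max_{k\le K}\|g_k-H_k\|\le\Big(\sum_{k\le K}\delta_k|b_k|^2\Big)^{1/2}+2\sum_{k\le K}\|d_k\| .
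$$

*Proof.* Let $v_k=g_k-H_k$ and $\bar v_k=\bar g_k-\bar H_k$. Then $v_k-v_{k-1}=\delta_kr\bar v_k'+d_k$ and $\bar v_k(1)=b_k$. Moreover,

$$
2\operatorname{Re}\langle v_k-v_{k-1},\bar v_k\rangle=\|v_k\|^2-\|v_{k-1}\|^2+(2\theta-1)\|v_k-v_{k-1}\|^2 .
$$

Let $Z=\max_{k\le K}\|v_k\|$. Since $\theta\ge\frac12$, (14) gives

$$
\|v_k\|^2-\|v_{k-1}\|^2\le\delta_k|b_k|^2+2Z\|d_k\| .
$$

Summing yields $Z^2\le\sum_k\delta_k|b_k|^2+2Z\sum_k\|d_k\|$, which implies the claim. $\blacksquare$

Everything so far holds for arbitrary positive steps $\delta_k$.

**Comparison along characteristics.** Now take $\delta_k=1/k$. Let $F$ be smooth on $[0,\infty)$ and zero on $[0,1]$. Put

$$
H(t)(r)=F(tr),\qquad t_k=k+1-\theta,\qquad H_k=H(t_k),
$$

so that $H_0=0$. Write $\dot H=\partial_tH$. Since $r\partial_rH=t\dot H$,

$$
\delta_kr\bar H_k'=\theta\dot H(t_k)+(1-\theta)\dot H(t_{k-1})+\frac{\theta(1-\theta)}k\big(\dot H(t_k)-\dot H(t_{k-1})\big).
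$$

The first two terms are a quadrature rule for $\int_{t_{k-1}}^{t_k}\dot H\,dt=H_k-H_{k-1}$. The rule is exact for constants, and it is the trapezoidal rule when $\theta=\frac12$. Hence

$$
\|d_k\|\le\sup_{t\in[t_{k-1},t_k],\ r\in[0,1]}|\partial_t^{p+1}H|+\frac1k\sup_{t\in[t_{k-1},t_k],\ r\in[0,1]}|\partial_t^2H|. \tag{18}
$$

### B.3 Upper bound in Theorem 2

Let $f\in\mathcal F$. Set $F_0(t)=nf(\min(t/n,1))$ for $t\ge0$, and $F_0(t)=0$ for $t<0$. This function is $1$-Lipschitz, and the inputs $F_0(k)$ produce the lifted states $ng_k$.

We smooth $F_0$ with a bandwidth that grows with time. Fix a smooth probability density $\phi$ supported in $[1,2]$. For $t\ge0$, let

$$
h(t)=(1+t)^\beta,\qquad F(t)=\int F_0(s)\,\frac1{h(t)}\,\phi\Big(\frac{t-s}{h(t)}\Big)\,ds .
$$

Then $F=0$ on $[0,1]$ and $|F-F_0|\le2h$.

For $1\le i\le3$, we have $|h^{(i)}|\le Ch^{1-i}$. So for $1\le j\le3$, the $j$-th $t$-derivative of the kernel is bounded by $Ch^{-1-j}$. This derivative has integral zero in $s$ and is supported where $|s-t|\le2h$. Subtracting $F_0(t)$ from $F_0(s)$ therefore gives $|F^{(j)}|\le Ch^{1-j}$. Since $1+tr\ge r(1+t)$,

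$$
|\partial_t^jH(t)(r)|=r^j|F^{(j)}(tr)|\le C(1+t)^{-\beta(j-1)} .
$$

By (18), $\|d_k\|\le Ck^{\beta-1}$. The boundary defect satisfies

$$
|b_k|=|F_0(k)-\theta F(t_k)-(1-\theta)F(t_{k-1})|\le Ck^\beta .
$$

Lemma 2 now gives

$$
\|ng_n-H_n\|\le C\Big(\sum_{k\le n}k^{2\beta-1}\Big)^{1/2}+C\sum_{k\le n}k^{\beta-1}\le Cn^\beta .
$$

Also, $|H_n(r)-nf(r)|=|F(t_nr)-F_0(nr)|\le Cn^\beta$. Hence $\|g_n-f\|\le Cn^{-\gamma}$. Both upper bounds follow from (17) and Lemma 1. $\blacksquare$

### B.4 Lower bound in Theorem 2

Lemma 1 gives $E_\theta\ge1/(28N)$. It remains to find, for each $n$, an input with error at least $cn^{-\gamma}$. A sawtooth vanishing at all sample points has state zero and norm at least $c/n$, which handles any bounded range of $n$. We may therefore take $n$ large.

**The input.** Fix $\eta\in(0,\frac18)$. Let $\chi$ be smooth and compactly supported in $(\frac12-\eta,\frac12)$, with $0\le\chi\le1$ and $\|\chi\|^2\ge\eta/2$. Put

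$$
f(r)=\chi(r)r^{i\omega},\qquad \omega=\omega_0n^\gamma,\qquad F(t)=f(t/n),
$$

where $\omega_0$ depends only on $\theta$ and is chosen below. Once $n$ is large in terms of $\chi$, we have $|F^{(j)}|\le Cn^{-j\beta}$ for $j\le3$, with $C$ independent of $\eta$.

**Writing the input.** Let $K=\lfloor n/2\rfloor$. For $k\le K$, the defects vanish unless $k\ge(\frac12-\eta)n-1$. This leaves at most $\eta n+2$ indices. For these, $|b_k|\le Cn^{-\beta}$, and (18) gives $\|d_k\|\le C/n$. By Lemma 2,

$$
\|g_K-H_K\|\le C_1\eta+o(1), \tag{19}
$$

with $C_1$ independent of $\eta$.

**Storing the input.** For $k>K$, the input is zero. By (16), $\hat g_n=M\hat g_K$, where

$$
M(z)=\prod_{k=K+1}^nR(z\delta_k),\qquad R(y)=\frac{1-(1-\theta)y}{1+\theta y}.
$$

Since $\theta\ge\frac12$, we have $|M|\le1$ on $\operatorname{Re}z=\frac12$. For large $n$, the support of $f$ lies in $[0,t_K/n]$, so $\hat H_K(z)=(n/t_K)^z\hat f(z)$. Thus

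$$
M\hat H_K=Q_n\hat f,\qquad Q_n(z)=M(z)\,(n/t_K)^z,\qquad |Q_n|\le2\ \text{ on }\operatorname{Re}z=\tfrac12 .
$$

Fix $\nu\in\mathbb R$ and take $z=\frac12+i(\nu-\omega)$. For small $y$,

$$
\log R(y)=\begin{cases}-y+(\theta-\frac12)y^2+O(|y|^3),&\theta>\frac12,\\[2pt] -y-\frac1{12}y^3+O(|y|^5),&\theta=\frac12.\end{cases}
$$

The sums over $K<k\le n$ satisfy

$$
\sum\frac1k=\log\frac n{t_K}+O\Big(\frac1n\Big),\qquad \sum\frac1{k^2}\sim\frac1n,\qquad \sum\frac1{k^3}\sim\frac3{2n^2}.
$$

Since $|z|=O(n^\gamma)$, all remainders tend to zero. Therefore $Q_n(z)\to\sigma$, where

$$
\sigma=e^{-(\theta-1/2)\omega_0^2}\quad\text{if }\theta>\tfrac12,\qquad\qquad \sigma=e^{-i\omega_0^3/8}\quad\text{if }\theta=\tfrac12 .
$$

Choose $\omega_0$ so that $\sigma=\frac12$ in the first case and $\sigma=-1$ in the second.

For this $z$, the value $\hat f(z)=\hat\chi(\frac12+i\nu)$ does not depend on $n$. Plancherel's theorem, dominated convergence in $\nu$, and (19) give

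$$
\|g_n-\sigma f\|\le C_1\eta+o(1).
$$

**Conclusion.** For both values of $\sigma$ and every $N$, we have $\|f-\sigma P_Nf\|\ge\|f\|/2$. Hence, uniformly in $N$,

$$
\|f-c_n\|\ge\sqrt{\eta/8}-C_1\eta-o(1).
$$

For a small fixed $\eta$, the right side is bounded below by a positive constant. The recurrence is real and linear, so the real or the imaginary part of $f$ incurs at least half of this error. Both parts are $Cn^\gamma$-Lipschitz, and rescaling gives $E_\theta\ge cn^{-\gamma}$.

Finally, $\sup_{f\in\mathcal F}\|c_n-P_Nf\|\ge E_\theta(N,n)-1/(2N)$. Letting $N\to\infty$ proves the second lower bound. $\blacksquare$

### B.5 Proof of Theorem 3

Now $\delta_k=1/n$, and the target is $f(r)=u(1+\log r)$. This function is $e$-Lipschitz, so $\|f-P_Nf\|\le C/N$. Conversely, every $f\in\mathcal F$ supported in $[\frac12,1]$ is the target of $u(t)=f(e^{t-1})$, which lies in $\mathcal F$. So the lower bound $1/(28N)$ still holds.

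For smooth $F$ vanishing on $(-\infty,0]$, use the comparison functions

$$
H(t)(r)=F(t+n\log r),\qquad H_k=H(k).
$$

Here $\delta_kr\partial_rH=\dot H$, so the quadrature argument gives $\|d_k\|\le\sup|F^{(p+1)}|$.

*Upper bound.* Smooth $nu(t/n)$ as in Appendix B.3, with the constant bandwidth $h=n^\beta$. Then $\|d_k\|\le Cn^{\beta-1}$, $|b_k|\le Cn^\beta$ and $\|H_n-nf\|\le Cn^\beta$. Lemma 2 gives $\|g_n-f\|\le Cn^{-\gamma}$.

*Lower bound.* Bounded $n$ is again handled by a sawtooth. Otherwise take $u(t)=\chi(t)e^{i\omega t}$ and $F(t)=u(t/n)$, with $\chi$, $\omega$ and $K$ as in Appendix B.4. Then

$$
f(r)=e^{i\omega}\chi(1+\log r)\,r^{i\omega},\qquad \|f\|^2\ge\eta/(2e).
$$

The defects vanish for the same indices and obey the same bounds, so (19) holds.

We now have $\hat H_K(z)=e^{z(1-K/n)}\hat f(z)$. Thus $Q_n(z)=\big(R(z/n)e^{z/n}\big)^{n-K}$, and $|Q_n|\le2$ on $\operatorname{Re}z=\frac12$. Its limit at $z=\frac12+i(\nu-\omega)$ is

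$$
\sigma=e^{-(\theta-1/2)\omega_0^2/2}\quad\text{if }\theta>\tfrac12,\qquad\qquad\sigma=e^{-i\omega_0^3/24}\quad\text{if }\theta=\tfrac12 .
$$

Choose $\omega_0$ so that $\sigma=\frac12$ or $\sigma=-1$, respectively. Since $|\hat f(z)|$ does not depend on $n$, dominated convergence gives

$$
\|f-c_n\|\ge\tfrac12\|f\|-C_1\eta-o(1)
$$

uniformly in $N$. Taking $\eta$ small and rescaling as before finishes the proof. $\blacksquare$

### B.6 Proof of Theorem 4

For $N=1$, the claim follows from Lemma 1 and $\|f-c_n\|\le2$. Assume $N\ge2$, and write $\kappa_j=\kappa_j(n)$.

**Upper bound.** Let $\tilde f(r)=\mathbb Ef\big((1+X)/n\big)$, where $X\sim\mathrm{Bin}(n-1,r)$. This is the Bernstein polynomial with coefficients $f_1,\dots,f_n$, and $|\tilde f-f|\le2/\sqrt n$. By part 3 of Theorem 1, $\langle\tilde f,L_j\rangle=a_j/\kappa_j$. With part 2, this gives

$$
\|f-c_n\|\le\frac1{2N}+\frac2{\sqrt n}+\Big(\sum_{j=1}^{N-1}(\kappa_j-\kappa_j^{-1})^2a_j^2\Big)^{1/2}.
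$$

Put $\ell_j=\log\kappa_j=\sum_{i\le j}\operatorname{artanh}(i/n)$. Then

$$
\frac{\kappa_j-\kappa_j^{-1}}{\sqrt{j(j+1)}}=2\cdot\frac{\sinh\ell_j}{\ell_j}\cdot\frac{\ell_j}j\cdot\sqrt{\frac j{j+1}},
$$

and each factor is nondecreasing in $j$. By (11), the last term in the error bound is at most $\kappa_{N-1}/N$. By (4), $\kappa_{N-1}\ge1+N^2/(4n)\ge N/\sqrt n$, so the other two terms are also at most $C\kappa_{N-1}/N$.

**Lower bound.** Let $j=N-1$, $J=j(j+1)$ and $G=G_j$. We will find $f\in\mathcal F$ with $a_j\ge c/\sqrt J$. Theorem 1 and (11) then give

$$
\|f-c_n\|\ge\kappa_ja_j-|\langle f,L_j\rangle|\ge\frac{c\kappa_j-1/2}{\sqrt J}.
$$

This proves the claim when $\kappa_j\ge1/c$, and Lemma 1 proves it otherwise. Lemma 1 also covers the finitely many cases with $n<100$, so assume $n\ge100$.

Put $y_k=G(k)/n$ and $S_k=\sum_{i\le k}y_i$. Then $S_0=S_n=0$ and $\sum_ky_k^2=1/n$. For any sequence $v$,

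$$
\langle v,G\rangle_n=-\sum_{k=1}^{n-1}S_k(v_{k+1}-v_k). \tag{20}
$$

Let $f$ be piecewise linear, with $f(0)=f_1=0$ and $f_{k+1}-f_k=-\operatorname{sign}(S_k)/n$. It belongs to $\mathcal F$ and has $a_j=\frac1n\sum_k|S_k|$. We bound this sum from below using two estimates on the set $I=\{k:k(n-k)\ge n^2/12\}$.

*A pointwise upper bound.* Let $\rho_k=k(n-k)/J$. Summing $\mathcal DG=JG$ from $1$ to $k$ gives

$$
\rho_k(y_{k+1}-y_k)=-S_k,\qquad 1\le k<n.
$$

Define $U_k=S_k^2+\rho_ky_ky_{k+1}$ for $1\le k<n$, and $U_0=0$. The last equation shows that

$$
U_k=S_{k-1}S_k+\rho_ky_k^2=S_kS_{k+1}+\rho_ky_{k+1}^2,
$$

where the final expression is also valid at $k=0$. Hence

$$
U_k-U_{k-1}=(\rho_k-\rho_{k-1})y_k^2\le ny_k^2/J,
$$

and so $U_k\le1/J$.

On the other hand, $y_ky_{k+1}\ge-(y_{k+1}-y_k)^2/4$ gives $U_k\ge S_k^2\big(1-\frac1{4\rho_k}\big)$. Since $J\le n^2/4$, we have $\rho_k\ge\frac13$ on $I$. Therefore

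$$
|S_k|\le2/\sqrt J\qquad\text{for }k\in I. \tag{21}
$$

*A mean-square lower bound.* Let

$$
\zeta_k=\frac1n\Big(k-\frac{n+1}2\Big),\qquad \psi_k=(0.16-\zeta_k^2)_+,\qquad v_k=\psi_kG(k).
$$

By (7), $\langle\zeta^2G,G\rangle_n=(\alpha_j+\alpha_{j+1})/n^2\le\frac1{12}+\frac1{15}=0.15$. Thus $\langle v,G\rangle_n\ge0.01$.

If $v_{k+1}\ne v_k$, then $|\frac kn-\frac12|\le0.4+\frac1{2n}$, which implies $k\in I$ for $n\ge100$. Using $\psi_k\le1$, $|\psi_{k+1}-\psi_k|\le1/n$ and (9), we obtain

$$
\sum_k(v_{k+1}-v_k)^2\le2\sum_{k\in I}\big(G(k+1)-G(k)\big)^2+\frac2n\le\frac{24J+2}n\le\frac{25J}n .
$$

The Cauchy–Schwarz inequality in (20) now gives $\sum_{k\in I}S_k^2\ge cn/J$. Dividing by the bound (21) yields $\frac1n\sum_k|S_k|\ge c/\sqrt J$, as required. $\blacksquare$

### B.7 Proof of Proposition 1

By (5),

$$
\log T_{jj}=\frac12\sum_{i=1}^j\log\Big(1-\frac{i^2}{n^2}\Big)-\sum_{l=0}^j\log\Big(1+\frac{\theta(j+1)-l}n\Big).
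$$

For $1\le j\le n/2-1$, expanding the logarithms gives

$$
\log T_{jj}=\Big(\frac12-\theta\Big)\frac{j^2}n+O\Big(\frac jn+\frac{j^3}{n^2}\Big). \tag{22}
$$

For $\theta=\frac12$, the factors in the denominator of (5) are $n+\frac12+(\frac j2-l)$. Pairing $l$ with $j-l$ cancels the odd powers of $\frac j2-l$, and gives

$$
\log T_{jj}=-\frac{j^3}{6n^2}+\frac{j^3}{24n^2}+O\Big(\frac jn+\frac{j^5}{n^4}\Big). \tag{23}
$$

*Part 1.* Take $j=\lceil\sqrt{6n\log n/(1-2\theta)}\,\rceil$. By (22), $T_{jj}\ge(1-o(1))n^3$. Since $|G_j(k)|\le\sqrt n$, the piecewise linear function with $f(0)=0$ and $f_k=G_j(k)/(2n^{3/2})$ belongs to $\mathcal F$.

Coordinate $j$ of the state is the same for every $N>j$, and equals $T_{jj}/(2n^{3/2})$. Since $|\langle f,L_j\rangle|\le1$, the error exceeds $n$ for large $n$.

*Part 2.* Choose $j<N$ with $j/n^\gamma\to\infty$ and $j=o(n)$. By (22) or (23), $|\log T_{jj}|\to\infty$, while $T_{00}\to1$. Both are eigenvalues of $T$, so both lie between its extreme singular values. $\blacksquare$

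### B.8 Proof of Theorem 5

Fix a step $k$ of forward Euler, and put $Y_j=f_k-\sum_{i<j}B_ic_{k-1,i}$. Equation (3) reads

$$
c_{k,j}=\frac{k-j-1}k\,c_{k-1,j}+\frac{B_j}kY_j,\qquad Y_{j+1}=Y_j-B_jc_{k-1,j}. \tag{24}
$$

For $j<k$, define

$$
x_{k,j}=\frac{\sqrt k\,c_{k,j}}{\kappa_j(k)},\qquad e_j=\sqrt{\frac{k+j}k}\,\frac{Y_j}{\kappa_j(k)},
$$

and set $x_{k,j}=0$ for $j\ge k$. Then $e_0=f_k$. For $j\le k-2$, definition (4) gives

$$
\frac{\kappa_j(k-1)^2}{\kappa_j(k)^2}=\frac{k(k-1)}{(k+j)(k-j-1)},\qquad \frac{\kappa_{j+1}(k)^2}{\kappa_j(k)^2}=\frac{k+j+1}{k-j-1}.
$$

Substituting into (24), we find

$$
x_{k,j}=\frac{\sqrt{k-j-1}\,x_{k-1,j}+B_je_j}{\sqrt{k+j}},\qquad e_{j+1}=\frac{\sqrt{k-j-1}\,e_j-B_jx_{k-1,j}}{\sqrt{k+j}}.
$$

For $j=k-1$, the coefficient of $c_{k-1,j}$ in (24) vanishes, and the first formula still holds. These are the updates (6). By induction on $k$ and part 2 of Theorem 1, the recurrence (6) computes $x_{n,j}=\sqrt n\,a_j$.

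By (11), the least-squares residual has norm at most $1/(2N)$ for $\langle\cdot,\cdot\rangle_n$. The step function with values $f_k$ is within $1/n$ of $f$. This gives the error bound.

The rows $(G_j(k)/\sqrt n)_{k\le n}$ of the map from samples to state are orthonormal, so its singular values equal one.

Finally, each matrix in (6) is a rotation, because $(k-j-1)+(2j+1)=k+j$. For a fixed input, each step is therefore nonexpansive in the state, and the perturbation bound follows from the triangle inequality. $\blacksquare$
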